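# On the limits of average cost equilibria in two state mean field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary solutions of mean field games are used to predict the long run behavior of games with many players. This paper tests that prediction in the two state model of Hajek and Livesay, with smooth costs, a positive background jump rate, and long term average cost. It considers symmetric stationary Markov perfect equilibria whose controls are bounded uniformly in the number of players, and assumes the stationary mean field equilibria are nondegenerate. Every limit of the stationary population distribution is shown to consist of atoms at mean field equilibria and of densities filling whole intervals between an unstable equilibrium and a stable one. Wherever an explicit incentive function is not too large, the limit solves the equation for a quasi-stationary distribution of the replicator dynamics, killed at a rate equal to the cost per player.

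For follow the crowd games with three stationary equilibria, the unstable one at equal occupancy, there is a critical cost $\kappa^*$. It is the cost at the unstable equilibrium plus the growth rate of the replicator dynamics there. If a stable equilibrium costs less than $\kappa^*$, every limit is a mixture of stable equilibria. If holding the population at or beyond either stable equilibrium costs more than $\kappa^*$, there are equilibria whose costs converge to $\kappa^*$ and whose limits have no atoms. For the Hajek–Livesay example with a quadratic externality, the two cases meet at an explicit threshold.

## I. Introduction and related work

Mean field games were introduced by Huang, Caines, and Malhamé [1] and by Lasry and Lions [2]. The finite state theory was developed by Gomes, Mohr, and Souza [3]. When the mean field equations have several solutions, it is natural to ask which of them describe a game with a large finite number of players.

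The paper [4] poses this question for a two state follow the crowd game. For a finite horizon, it conjectures that the fluid limits of Markov perfect equilibria are the stable mean field equilibria. It also observes that a conjecture of the same kind, for long term average cost, is implicit in the work of Yin et al. [5] on coupled oscillators. The average cost version is the subject of this paper.

For a finite horizon, [6] and [7] prove convergence to the entropy solution of the master equation in symmetric two state games without background jumps. The paper [8] shows, for diffusion models, that limits of closed loop equilibria are weak mean field equilibria. As in Proposition 1 of [4], the reason is that one player has little influence on the population over a bounded time.

For average cost diffusion games, convergence is known when players see only their own states [2], [9], and for open loop equilibria under displacement monotonicity [10]. The paper [11] shows that strategies with memory support a whole interval of limit costs, and it leaves the Markov case open.

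We find that Markov strategies lead to a different limit equation. Relative costs-to-go can be of order $N$, so a single player can remain influential. That influence can cancel the drift of the population over an entire interval of states. The limit then depends on costs common to both states, which have no effect on the mean field dynamics.

The formula for $\kappa^*$ parallels Kifer's formula for principal eigenvalues under small noise [12]. The integral identities in Appendix D were suggested by the decay of Fisher information for the fourth order equation studied in [13]. Neither result is used in the proofs.

## II. Problem formulation

There are $N+1$ players with states in $\{0,1\}$. A player using control $\alpha\ge0$ changes state at rate $\alpha+\eta$, where $\eta>0$. It pays $f(i,\theta)+\alpha^2/2$ per unit time, where $i$ is its state and $\theta$ is the fraction of other players in state 0. Each player minimizes its long term average cost. We assume $f(i,\cdot)\in C^2[0,1]$ and write $\Delta=f(1,\cdot)-f(0,\cdot)$.

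*a) HJB equations for the $N+1$ player system.* Let $n$ be the number of other players in state 0. An *equilibrium* is a solution $(\kappa,u)$ of

$$
\begin{aligned}
\kappa={}&f(i,n/N)-\tfrac12\alpha(i,n)^2+\eta\,(u(1-i,n)-u(i,n))\\
&+(N-n)(\alpha(1,n+1-i)+\eta)(u(i,n+1)-u(i,n))\\
&+n(\alpha(0,n-i)+\eta)(u(i,n-1)-u(i,n)),
\end{aligned}\tag{1}
$$

where $\alpha(i,n)=(u(i,n)-u(1-i,n))_+$. By the usual verification argument, $\alpha$ is a symmetric stationary Markov perfect equilibrium with average cost $\kappa$.

*b) Stationary mean field equilibria.* Put $a^\pm(y)=\eta+y_\pm$ and $\Gamma(y)=2\eta y+\frac12y|y|$. With $y$ the difference of the costs-to-go, the mean field equations are

$$
\dot\theta=(1-\theta)a^+(y)-\theta a^-(y),\qquad -\dot y=\Delta(\theta)-\Gamma(y).\tag{2}
$$

The population is at rest when $y=y^0(\theta):=\eta(2\theta-1)/\min(\theta,1-\theta)$. Define

$$
\begin{aligned}
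G(\theta)&=\Delta(\theta)-\Gamma(y^0(\theta)),\qquad g(\theta)=\theta(1-\theta)G(\theta),\\
c(\theta)&=\theta f(0,\theta)+(1-\theta)f(1,\theta)+\tfrac12\min(\theta,1-\theta)\,y^0(\theta)^2 .
\end{aligned}\tag{3}
$$

Thus $c(\theta)$ is the cost per player of holding the population at $\theta$, and $\dot\theta=g(\theta)$ is the replicator dynamics for the incentive $G$.

The stationary mean field equilibria are the zeros of $G$. We assume they are simple. A zero with $G'<0$ is a saddle of (2), linearly asymptotically stable in the sense of [4], [5], and we call it *stable*. A zero with $G'>0$ is a center, and we call it *unstable*. The two types alternate, and the first and last zeros are stable.

*c) Limits of Markov perfect equilibria.*

**Definition 1.** A sequence of equilibria with $N\to\infty$ is *bounded* if its controls are bounded uniformly in $N$. A pair $(\kappa,\mu)$ is a *limit pair* if, for some bounded sequence, the costs converge to $\kappa$ and the stationary distributions of the fraction of players in state 0 converge weakly to $\mu$.

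Every bounded sequence has a subsequence with a limit pair.

**Theorem 1.** *Let $(\kappa,\mu)$ be a limit pair.*

*(a) $\mu$ is supported between the first and last zeros of $G$. Its atoms are zeros of $G$ at which $c=\kappa$. Consider the open interval between consecutive zeros, with unstable end $\theta_u$ and stable end $\theta_s$. Either $\mu$ vanishes on it, or $\mu$ has a density there that is locally bounded above and below, and $c(\theta_u)<\kappa<c(\theta_s)$.*

*(b) On the open set $U=\{|G|<2\eta^2\}$, in the sense of distributions,*

$$
(g\mu)'=(\kappa-c)\mu .\tag{4}
$$

*(c) Suppose the initial fraction converges to a point $\theta_0$ of an interval carrying a density. Then the fraction converges in probability, uniformly on bounded time intervals, to the constant $\theta_0$. This trajectory is not a mean field equilibrium.*

Equation (4) says that $\mu$ is quasi-stationary for the flow $\dot\theta=g(\theta)$ killed at rate $c$, with decay rate $\kappa$. The proof is in Appendix B. Bounded sequences are provided by Theorem 3 below and by the following proposition, proved in Appendix F.

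**Proposition 1.** *If $\max|\Delta|\le16\eta^2$, then for all large $N$ there is an equilibrium with controls at most $16\eta$.*

*d) Contributions of the paper.* Theorem 1 describes the limits without any monotonicity assumption. In particular, a unique stationary mean field equilibrium is the only possible limit. To our knowledge, equation (4) is new. The second contribution is to determine, for follow the crowd games, when the densities in Theorem 1 occur. Theorem 2 gives a necessary condition and Theorem 3 gives a sufficient one, with the same critical cost.

## III. Limits for follow the crowd

### A. The critical cost

We use the following assumption. It includes the game of [4] for $0<\eta<1/2$, with any smooth cost added to both states.

**(F)** $\Delta(\theta)$ has the strict sign of $\theta-\frac12$ for $\theta\ne\frac12$, and $G$ has exactly three zeros $\theta_-<\frac12<\theta_+$, all simple.

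Then $\theta_\pm$ are stable and $\frac12$ is unstable. Define

$$
\kappa^*=c(\tfrac12)+g'(\tfrac12)=c(\tfrac12)+\tfrac14\Delta'(\tfrac12)-2\eta^2 .\tag{5}
$$

**Theorem 2.** *Assume (F). If $(\kappa,\mu)$ is a limit pair and $\mu$ is not carried by $\{\theta_-,\theta_+\}$, then*

$$
\kappa^*\le\kappa\le\min(c(\theta_-),c(\theta_+)).
$$

*In particular, $\mu$ never has an atom at the unstable equilibrium.*

**Theorem 3.** *Assume (F), and suppose $c>\kappa^*$ outside $(\theta_-,\theta_+)$. There is a bounded sequence of equilibria, defined for all large $N$, whose costs converge to $\kappa^*$. Its limit distributions have no atoms.*

The proofs are in Appendix E.

### B. A threshold for the Hajek–Livesay game

Let $0<\eta<1/2$ and $x=2\theta-1$, and take

$$
f(i,\theta)=|1-\theta-i|+Ax^2 .
$$

The case $A=0$ is the game of [4], and (2) does not depend on $A$. As functions of $x\ge0$,

$$
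G=x-2\eta^2\big((1-x)^{-2}-1\big),\qquad c=\tfrac12+x^2\Big(A-\tfrac12+\frac{\eta^2}{1-x}\Big).
$$

Assumption (F) holds, with stable equilibria at $\pm\bar x$, where $\bar x=1-\eta^2-\eta\sqrt{2+\eta^2}$. Also $\kappa^*=1-2\eta^2$. The cost at $\bar x$ equals $\kappa^*$ when $A$ equals

$$
A_c=\frac12-\frac{\eta^2}{1-\bar x}+\frac{1-4\eta^2}{2\bar x^2}>0.\tag{6}
$$

For example, $A_c\approx2.01$ when $\eta=1/3$. If $A>A_c$, then $c$ is increasing on $[\bar x,1)$. If $\eta^2>2/27$, then $|G|<2\eta^2$ on $[-\bar x,\bar x]$. Theorems 1–3 therefore give the following.

**Corollary 1.** *If $A<A_c$, every limit pair is carried by the two stable mean field equilibria. If $A>A_c$, there is a bounded sequence of equilibria with costs converging to $1-2\eta^2$, which is less than the cost of either stable equilibrium. If also $\eta^2>2/27$, the stationary distribution of $|x|$ along this sequence converges to the density proportional to*

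$$
\frac{1}{(1-x^2)G(x)}\exp\left(\int_{\bar x/2}^x\frac{2(\kappa^*-c(s))}{(1-s^2)G(s)}\,ds\right),\qquad 0<x<\bar x .
$$

So, for bounded sequences, stability does predict the support of the limit in the original game. The prediction fails above $A_c$, although the mean field dynamics are unchanged.

## IV. Remaining questions

The theorems do not cover unbounded sequences of equilibria, or the case $A=A_c$. They do not determine which mixtures of stable equilibria occur, or whether a limit with a density can have $\kappa>\kappa^*$. Outside $U$ they bound the density without identifying it. Below the threshold, existence of bounded sequences is shown only under the condition of Proposition 1, which for the example is $\eta\ge1/4$.

## Appendix A. Reduced equations

Throughout the appendices $N$ is large. The letters $C$ and $\sigma$ denote large and small positive constants, independent of $N$, that may change from line to line. Write $k=2\eta$, $h=1/(N+1)$, $\theta_m=mh$, and $\nabla v_n=v_{n+1}-v_n$. Terms with zero coefficient are omitted. Set

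$$
Y_n=u(1,n)-u(0,n),\quad \lambda_n=(1-\theta_n)a^+(Y_n),\quad \nu_n=\theta_{n+1}a^-(Y_n),\quad R_n=\lambda_n/\nu_n .
$$

The total number $m$ of players in state 0 is a birth-death process with rates $\lambda_m/h$ and $\nu_{m-1}/h$. Its stationary distribution satisfies $\pi_{n+1}=R_n\pi_n$. Players in states 1 and 0 pay at rates

$$
c^1_m=f(1,m/N)+\tfrac12(Y_m)_+^2,\qquad c^0_m=f(0,(m-1)/N)+\tfrac12(Y_{m-1})_-^2 ,
$$

with average $\bar c_m=\theta_mc^0_m+(1-\theta_m)c^1_m$. Define

$$
v_m=\theta_mu(0,m-1)+(1-\theta_m)u(1,m),\qquad q_n=\nabla v_n,\qquad D_m=u(1,m)-u(0,m-1).
$$

The weighted average and the difference of (1) at $(1,m)$ and $(0,m-1)$ give

$$
\lambda_mq_m-\nu_{m-1}q_{m-1}=h(\kappa-\bar c_m),\qquad 0\le m\le N+1,\tag{7}
$$

$$
(N-m)a^+(Y_m)\nabla D_m-(m-1)a^-(Y_{m-1})\nabla D_{m-1}=S_m,\qquad 1\le m\le N,\tag{8}
$$

where $S_m=(a^+(Y_m)+a^-(Y_{m-1}))D_m-c^1_m+c^0_m$. The definitions give

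$$
Y_n=\bar D_n-q_n,\qquad \bar D_n:=h\big((N-n)D_{n+1}+nD_n\big).\tag{9}
$$

Conversely, a solution of (7)–(9) gives an equilibrium through $u(1,m)=v_m+\theta_mD_m$ and $u(0,m-1)=v_m-(1-\theta_m)D_m$. In (9), $D$ is a player's private incentive and $q$ is its influence on the common cost-to-go.

The existence proof also uses a truncated version of (9):

$$
Y_n=\bar D_n-\max(q_n,-\sqrt h).\tag{9'}
$$

Exchanging the labels of the states reverses the order of the sites and the signs of $Y,D,q$. We call this *reflection*.

If $Y$ is bounded in an equilibrium, so are $\kappa=\sum\pi_m\bar c_m$, $D$ (evaluate (8) at its extremes), and $q$. We record several formulas, valid when $\kappa$, $Y$ and $D$ are bounded. First,

$$
S_m=kD_m-\Delta(\theta_m)+(Y_m)_+\big(D_m-\tfrac12(Y_m)_+\big)+(Y_{m-1})_-\big(D_m+\tfrac12(Y_{m-1})_-\big)+O(h).\tag{10}
$$

Let $z_n=\lambda_nq_n$, $J_n=\pi_nz_n/h$, and $F_n=hn(N-n)\pi_n\lambda_n\nabla D_n$. Then (7) and (8) become

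$$
J_m-J_{m-1}=\pi_m(\kappa-\bar c_m),\qquad F_m-F_{m-1}=\pi_m\theta_m(1-\theta_m)S_m,\tag{11}
$$

and (7) also gives

$$
z_n=R_n\,(z_{n+1}+O(h)).\tag{12}
$$

For $\theta_n$ in a fixed neighborhood of 1, solving (7) and (8) from the right end gives

$$
R_n\le\tfrac12,\qquad |q_n|+|\nabla D_n|\le Ch .\tag{13}
$$

Finally, completing the square in the controls shows that, for every $y$,

$$
\bar c_m\ge c(\theta_m,y)+y(\lambda_m-\nu_{m-1})-Ch,\tag{14}
$$

where

$$
c(\theta,y)=\theta f(0,\theta)+(1-\theta)f(1,\theta)+\eta(2\theta-1)y-\tfrac12(1-\theta)y_+^2-\tfrac12\theta y_-^2 .
$$

Note that $c(\theta,y^0(\theta))=c(\theta)$.

## Appendix B. Proof of Theorem 1

The theorem follows from a local lemma, which is used again in Appendix E.

**Lemma 1.** *Let $I\subset(0,1)$ be an open interval. Suppose $\kappa,Y,D$ are bounded and satisfy (7), (8), and either (9) or (9′) on $I$. Normalize $\pi$ so that its mass on $I$ and $\sup_I|J_n|$ are bounded. Pass to a subsequence along which $\kappa$ converges, $\pi\to\mu$ vaguely on $I$, and $J_{\lfloor\theta/h\rfloor}\to J(\theta)$ almost everywhere. Let $\hat J=J$ under (9) and $\hat J=J_+$ under (9′). Then:*

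*(i) $dJ=(\kappa-\tilde c)\,d\mu$ for a bounded function $\tilde c\ge c$.*

*(ii) On compact subsets of $I$, $G^2\mu\le C|\hat J|\,d\theta$ and $|\hat J|\,d\theta\le C\mu$.*

*(iii) Under (9), $J\,d\theta=g\mu$ and $\tilde c=c$ on $U\cap I$.*

*Proof.* Pass to a further subsequence along which $\sum\pi_n\delta_{(\theta_n,D_n,Y_n)}$ converges vaguely. Let $\mathsf E_\theta$ be conditional expectation given $\theta$ under the limit. In the limit variables, write $q=D-Y$, $\lambda=(1-\theta)a^+(Y)$, $R=\lambda/(\theta a^-(Y))$, and

$$
\mathcal S=a^+(Y)D-\tfrac12Y_+^2+R\big(a^-(Y)D+\tfrac12Y_-^2\big)-\Delta .
$$

Let $\chi\in C_c^\infty(I)$. Multiply the second equation in (11) by $\chi(\theta_m)^2D_m$ and sum by parts. This gives $\sum\chi^2\pi_n(\nabla D_n)^2\le Ch$. Hence $D_{n+1}$ and $\bar D_n$ can be replaced by $D_n$ in the limit.

For Lipschitz $H$, summing $(\pi_{n+1}-\pi_n)\chi(\theta_n)H(D_n)$ by parts gives

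$$
\mathsf E_\theta[R\mid D]=1.\tag{15}
$$

Next test the second equation in (11) with $\chi^2H(D)$. Since $F_n$ has the sign of $\nabla D_n$,

$$
\mathsf E_\theta\mathcal S=0,\qquad \mathsf E_\theta[\mathcal S H(D)]\le0\quad\text{for nondecreasing Lipschitz }H.\tag{16}
$$

The definition of $J_n$ gives

$$
\mathsf E_\theta[\lambda q]\,\mu=\hat J\,d\theta,\qquad \mathsf E_\theta[\lambda|q|]\,\mu=|\hat J|\,d\theta .\tag{17}
$$

(i) Let $\tilde c\mu$ be the limit of $\sum\pi_m\bar c_m\delta_{\theta_m}$ and use (11). The inequality $\tilde c\ge c$ follows from (14) with $y=y^0(\theta_m)$. Indeed, $\pi_m(\lambda_m-\nu_{m-1})=\pi_m\lambda_m-\pi_{m-1}\lambda_{m-1}$ tends to zero against Lipschitz test functions.

(ii) The second bound follows from (17). By (15),

$$
\mathsf E_\theta[(R-1)(Y-y^0)]=-\mathsf E_\theta[(R-1)q].
$$

The function $R$ increases in $Y$ with slope bounded below, and equals 1 at $y^0$. So $\mathsf E_\theta(Y-y^0)^2\le C\,\mathsf E_\theta|q|$. Since $\mathcal S=-G$ when $Y=D=y^0$, (16) gives $G^2\le C\,\mathsf E_\theta|q|$. Now use (17).

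(iii) We show that $Y=y^0$ almost surely on $U$. Where $\mathsf E_\theta|q|=0$, this was just shown. By (17), it remains to consider neighborhoods of points that are not atoms of $\mu$ and at which $J\neq0$. By reflection we may assume $J_n\ge\sigma$ on such a neighborhood, so that $q\ge0$.

By (15) and $\lambda\ge R\theta\eta$, we have $\mathsf E_\theta[Y_+\mid D]\ge y^0_+$. For $D>0$, the inequality $Y\le D$ gives $\mathcal S\ge\eta(1+R)D+\frac12Y_+D-\Delta$. Therefore

$$
\mathsf E_\theta[\mathcal S\mid D]\ge(k+\tfrac12y^0_+)D-\Delta>0\quad\text{when }D>y^0_++G_+/k .
$$

By (16), $D\le y^0_++G_+/k<y^0_++\eta$ almost surely.

On this neighborhood $\sigma h\le\pi_n\le C$, and $J_n$ has bounded variation. Summation by parts gives $h\sum\chi J_n\nabla\log\pi_n=O(h\log(1/h))$, so $\mathsf E_\theta[\lambda q\log R]=0$. Let $\lambda^0$ be the value of $\lambda$ at $Y=y^0$. Using $\log R\le R-1$ and (15),

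$$
0\le\mathsf E_\theta\big[(R-1)\big(\lambda q-\lambda^0(D-y^0)\big)\big].
$$

The second factor is $1-\theta$ times

$$
(Y_+-y^0_+)q-(\eta+y^0_+)(Y-y^0).
$$

For $Y\ne y^0$ this has the strict sign of $y^0-Y$:

- If $Y\ge0$, use $0\le q\le D<\eta+y^0_+$.
- If $Y<0$ and $y^0\le0$, the first term vanishes.
- If $Y<0<y^0$, use $y^0(D+|Y|)<(\eta+y^0)(y^0+|Y|)$.

Thus $Y=y^0$ almost surely, and $\tilde c=c$. Now (16) reads $(k+|y^0|)\mathsf E_\theta q=G$. Since $\lambda^0=\theta(1-\theta)(k+|y^0|)$, (17) gives $J\,d\theta=g\mu$. ∎

*Proof of Theorem 1.* Apply Lemma 1 on $(0,1)$. By (13) and its reflection, $\mu$ and $J$ vanish near 0 and 1, and no mass is lost there. Part (b) follows from (i) and (iii).

On an interval without zeros of $G$, (ii) shows that $\mu$ has a density locally comparable to $|J|$. Then (i) gives $|J'|\le C|J|$ locally. So $J$ vanishes identically or nowhere on that interval. It vanishes on the two outer intervals.

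Suppose $J\neq0$ on an interval ending at a zero $\theta_*$ of $G$. Near $\theta_*$ we have $J'=(\kappa-c)J/g$, so

$$
|J|\asymp|\theta-\theta_*|^{\beta},\qquad \beta=\frac{\kappa-c(\theta_*)}{g'(\theta_*)} .
$$

The density $J/g$ is integrable, so $\beta>0$. This gives $c(\theta_u)<\kappa<c(\theta_s)$. It also shows that $J$ has no jumps, so $c=\kappa$ at every atom. This proves (a).

For (c), (7) shows that $hv_{m(t)}$ has drift $O(h)$ and predictable quadratic variation $O(h)$ per unit time. By Doob's inequality it changes by $o(1)$ over bounded times. Near $\theta_0$, $J_n$ has one sign and $|J_n|\ge\sigma$. By Cauchy–Schwarz, across an interval of length $\epsilon$ the monotone function $hv$ changes by at least $\sigma h^2\sum1/\pi_n\ge\sigma\epsilon^2$. So the population cannot cross such an interval. A constant trajectory solves (2) only at a zero of $G$. ∎

## Appendix C. Estimates near the unstable equilibrium

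Assume (F). Write $x_n=2\theta_n-1$ and $\ell=\frac12\Delta'(\frac12)$, so that $\ell>k^2$. A *right solution* satisfies (7) and (8) for $m>L$, and either (9) or (9′) for $n\ge L$. Here

$$
|x_L|\le K\sqrt h,\qquad |\kappa|,\ |Y_n|,\ |D_m|\le K,
$$

for a fixed $K$, on which the constants may depend. Left solutions are defined by reflection. The lemmas below concern right solutions.

**Lemma 2.** *For $0<\varepsilon<1/2$ there are $\delta_0,B>0$ with the following property. If $n\ge L$, $D_n\le\delta_0$, and $\nabla D_n\le h/\varepsilon$, then*

$$
q_n\le(D_n-y^0(\theta_n))_++\varepsilon(D_n)_++B\sqrt h .
$$

*Proof.* Suppose not. By (13), $\theta_n$ is bounded away from 1. For $B$ large,

$$
q_n\ge B\sqrt h,\qquad (D_n)_+\le q_n/\varepsilon,\qquad D_n-y^0(\theta_n)\le(1-\varepsilon/2)q_n .
$$

We show by induction on $j\ge n$ that

$$
\nabla D_j\le C_1B^{-2}z_j^2,\qquad z_{j+1}\ge z_j+\sigma_1z_j^2,\tag{18}
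$$

with $C_1,\sigma_1$ independent of $B$ and $\delta_0$. Since $z_j\le C$, the second inequality can hold for at most $C/z_n=O(h^{-1/2})$ steps. This will be a contradiction.

Assume (18) for $n\le i<j$. Summing gives $D_{i+1}\le D_n+CC_1B^{-2}z_i$. For $B$ large, (10) then gives $S_{i+1}\le Cz_i$.

By (11), $|J_{i+1}-J_i|\le ChJ_i/z_i$. Since $j-n\le C/z_n$ and $h\le Cz_n^2/B^2$, all of $J_n,\dots,J_j$ lie in $[J_n/2,2J_n]$. Hence $F_{i+1}-F_i\le ChJ_n$, and $F_j\le ChJ_n/z_n$. This says $\nabla D_j\le Chz_j/z_n$, which implies the first inequality in (18).

Consequently $\bar D_j\le D_n+CC_1B^{-2}z_j+Ch$. For $\delta_0$ small and $B$ large, $\lambda_j\le(1+\varepsilon/8)\lambda_n$, and so $q_n\le(1+\varepsilon/8)q_j$. It follows that $Y_j-y^0(\theta_j)\le-\varepsilon q_j/4$. Thus $1/R_j\ge1+\sigma z_j$, and (12) gives the second inequality. ∎

**Lemma 3.** *(i) At every local minimum $m>L$ of $D$, we have $D_m\ge-C\sqrt h$.*

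*(ii) If $D_L\ge-K\sqrt h$, then $D\ge-C\sqrt h$, and there is a small $\delta>0$ such that*

$$
\bar D_n-y^0(\theta_n)\ge\sigma x_n-C\sqrt h\qquad\text{for }n\ge L,\ x_n\le3\delta .
$$

*Proof.* Suppose a function $\varphi$ with $0\le\nabla\varphi\le Ch$ touches $D$ from below at $m>L$, and $D_m\le\delta_0/2$. Then (8) and (13) give $|\nabla D_{m-1}|+|\nabla D_m|\le Ch$. For small $\varepsilon$, Lemma 2 applies at $m-1$ and $m$. Together with (10), it gives

$$
\begin{aligned}
Y_{m-1},\,Y_m&\ge\min(D_m,y^0(\theta_m))-\varepsilon(D_m)_+-C_\varepsilon\sqrt h,\\
S_m&\le kD_m+C(D_m)_+^2-\Delta(\theta_m)+C_\varepsilon\sqrt h .
\end{aligned}\tag{19}
$$

At a negative local minimum, $S_m\ge0$ and $\Delta(\theta_m)\ge-C\sqrt h$. This proves (i). Under the hypothesis of (ii), it follows that $D>-B_1\sqrt h$ for some $B_1$.

Fix $s\in(k,\ell/k)$ and small numbers $\delta_1\ll\delta_2$. Let $\psi$ be smooth, with $0\le\psi'\le1$, equal to $x$ for $x\le\delta_1/2$, and constant for $x\ge\delta_1$. Let $x_*$ be the lattice point nearest $B_2\sqrt h$, and put

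$$
\varphi_t(x)=t\,\psi((x-x_*)_+)-B_1\sqrt h .
$$

We claim $D\ge\varphi_s$. Otherwise some $\varphi_t$ with $0<t<s$ touches $D$ from below at a site with $x=x_m>x_*$.

If $x\ge\delta_2$, then $\varphi_t$ is flat there, so $S_m\ge0$. This contradicts (19), because $D_m\le s\delta_1$ and $\Delta$ has a positive minimum on $x\ge\delta_2$.

If $x<\delta_2$, put $d=(D_m)_+\le sx$. By (8) and (19),

$$
S_m\ge2(\lambda_m-\nu_{m-1})\varphi_t'(x)-\sqrt h\ge-s(kx-d)_+-C(\varepsilon x+x^2)-C_\varepsilon\sqrt h .
$$

Now $k d+s(kx-d)_+\le ksx$. Comparing with (19) gives

$$
(\ell-ks)x\le C(\varepsilon+\delta_2)x+C_\varepsilon\sqrt h .
$$

This is false if $\varepsilon,\delta_2$ are small and $B_2$ is large. The claim implies (ii), since $y^0=kx/(1-|x|)$ and $s>k$. ∎

**Lemma 4.** *If $D_L\ge-K\sqrt h$, then for a constant $B$ one of the following holds.*

*(a) $q_n\ge\sigma x_n$ for $B\sqrt h\le x_n\le\delta$.*

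*(b) $q_n\le Ch$ and $R_n\ge1+\sigma$ for $2\delta\le x_n\le3\delta$, and $\pi_L\le e^{-\sigma/h}\max_{n\ge L}\pi_n$.*

*Proof.* By Lemma 3, there is $\zeta>0$ such that $z_n<\zeta x_n$ implies $R_n\ge1+\sigma x_n$, for $B\sqrt h\le x_n\le3\delta$. If $B$ is large, (12) shows that in this range $z_{n+1}\ge\zeta x_{n+1}$ implies $z_n\ge\zeta x_n$.

Likewise, for $x_n\ge\delta$ and $C_1$ large, a value $z_n\ge C_1h$ grows geometrically as $n$ decreases, until it exceeds $\zeta x_n$. So (a) holds unless $z_n<C_1h$ throughout $2\delta\le x_n\le3\delta$. In that case the first two statements of (b) hold.

Let $n_0$ be the first site with $x_{n_0}\ge2\delta$. Then $\pi_{n_0}\le e^{-\sigma/h}\max\pi$ and $J_{n_0}\le C\pi_{n_0}$. Consider $L\le n<n_0$. If $q_n\le\sqrt h$, Lemma 3 gives $\pi_n\le(1+C\sqrt h)\pi_{n+1}$. Otherwise $\pi_n\le C_2\sqrt hJ_n$. Also $J_n\le J_{n+1}+C\pi_{n+1}$. Hence $\max(\pi_n,C_2\sqrt hJ_n)$ grows by a factor at most $1+C\sqrt h$ at each step to the left. The total factor is at most $e^{C/\sqrt h}$, which proves (b). ∎

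**Lemma 5.** *(i) Suppose $\xi\ge\sqrt h$ and $D_j\le\Lambda\max(x_j,\xi)$ for all $j\ge n$. Then $q_n\le C_\Lambda\max(x_n,\xi)$.*

*(ii) Suppose case (a) holds. Suppose also that the right solution either belongs to a bounded sequence of equilibria, or satisfies (9′) with $|D_L|\le K\sqrt h$. Then $D_n\le C\max(x_n,\sqrt h)$ for all $n\ge L$.*

*Proof.* (i) Write $\xi_j=\max(x_j,\xi)$ and take $\zeta$ large. If $z_j>\zeta\xi_j$, then $Y_j\le-\sigma\zeta\xi_j$, so $R_j\le1-\sigma\min(\zeta\xi_j,1)$. By (12) and $\xi_j^2\ge h$, this is incompatible with $z_{j+1}\le\zeta\xi_{j+1}$. Induction from the right gives $z_j\le\zeta\xi_j$, and (7) then bounds $q_n$.

(ii) At a positive local maximum of $D$ where $q_m\ge0$, or where (9′) holds, (10) gives $kD_m\le\Delta(\theta_m)+Ch$. For an equilibrium, local maxima with $x_m\le B\sqrt h$ have $D_m\le C\sqrt h$, by the reflection of Lemma 3(i). So, for a large $\Lambda\ge4K/\delta$ and $x_n\le\delta$,

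$$
D_n>\tfrac12\Lambda\max(x_n,\sqrt h)\quad\text{implies}\quad\nabla D_n\ge0 .
$$

Otherwise, following $D$ uphill to the left would lead to a forbidden maximum or boundary value.

Take $B'\ge B$. Suppose $m\ge L$ is the last site with $D_m>\Lambda\xi$, where $\xi=\max(x_m,B'\sqrt h)$. Then $\xi\le\delta/4$. On the window $\xi<x_n\le2\xi$, $D$ is nondecreasing and lies in $[\Lambda\xi,2\Lambda\xi]$. By (a) and (i), $\sigma\xi\le q_n\le C\xi$ there, and (10) gives $S_n\ge\xi$ at its interior sites.

By (11), $J$ varies by a bounded factor on the window, and hence so does $\pi$. The second equation in (11) now shows that, $j$ steps into the window, $\nabla D\ge\sigma h\xi j$. So $D$ increases by at least $\sigma\xi^3/h\ge\sigma B'^2\xi$. This exceeds $\Lambda\xi$ if $B'$ is large, a contradiction. ∎

*The scaling limit.* Put $P=\ell/k-k$ and $\omega=k/P$. Use the variable $X=x/\sqrt{\omega h}$, and divide $D$ and $q$ by $\sqrt{kPh}$.

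Suppose case (a) holds and $|D_n|+|Y_n|\le C\max(|x_n|,\sqrt h)$. On bounded ranges of $X$, we have $R_n=1+O(\sqrt h)$ and $S_n=O(\sqrt h)$. So (12) gives $q_n=O(\sqrt h)$ and $\nabla q_n=O(h)$. Equation (8) gives

$$
|\nabla D_m-\nabla D_{m-1}|\le C\sqrt h\,(h+|\nabla D_{m-1}|).
$$

Since $D=O(\sqrt h)$, it follows that $\nabla D=O(h)$, with second differences $O(h^{3/2})$. Along a subsequence, the rescaled $q$, $D$, and difference quotients of $D$ converge locally uniformly. Expanding (7) and (8) shows that the limit solves

$$
q'+bq=e,\qquad D''+bD'=\omega\big(D-(1+\omega)X\big),\qquad b=D-\hat q-\omega X,\tag{20}
$$

where

$$
e=\frac{\kappa-c(1/2)}{\kappa^*-c(1/2)} .
$$

Here $\hat q=q$ under (9), and $\hat q=\max(q,-(kP)^{-1/2})$ under (9′). The limit obeys

$$
|D|+|q|\le C(1+|X|),\qquad q/X\ge\sigma\ \text{ for }|X|\ge C .\tag{21}
$$

## Appendix D. The local problem

All solutions of (20) in this appendix obey (21) and $|e|\le C$, with fixed constants. The *trivial solution* is $e=1$, $q=X$, $D=(1+\omega)X$, for which $b=0$. Put $E=D-(1+\omega)X$ and $r=q-X$. Where $\hat q=q$, we have $b=E-r$ and

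$$
r'=e-1-bq,\qquad E''+bE'-\omega E=-(1+\omega)b,\qquad b''+(b-q)b'=\omega r .\tag{22}
$$

The last equation uses $q''+bq'+b'q=0$. With $\pi=\exp\int_0^Xb$, we also have $(\pi q)'=e\pi$.

**Lemma 6.** *There is $X_1$ such that every solution on $[0,\infty)$ satisfies, for $X\ge X_1$,*

$$
|b|+|r|+|E|+|E'|\le C\mathcal N/X,\qquad |b'|\le C\mathcal N/X^2,
$$

*where $\mathcal N=|e-1|+\sup_{[0,X_1]}(|E|+|r|)$.*

*Proof.* Work on a fixed half-line $[X_0,\infty)$ on which $q\asymp X$. The ratio $\Psi=D'/q$ satisfies $\Psi'=(\omega E-e\Psi)/q$, so $|\Psi'|\le C(1+|\Psi|)$. Since $D(X+1)-D(X)=O(X)$, both $\Psi$ and $\Psi'$ are bounded. Next,

$$
(b+\Psi)'=q(b+\Psi)-e-\omega+\Psi' .
$$

Integrating from infinity shows that $b$ is bounded.

Let $\|\cdot\|$ be the supremum on $[X_0,\infty)$. The maximum principle for $E$, with a small multiple of a slowly growing exponential as barrier, gives $\|E\|\le|E(X_0)|+C\|b\|$. The equation for $E$ then gives $\|E'\|\le C(\|E\|+\|b\|)$. Integrating $b'-qb=E'-(e-1)$ from infinity yields

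$$
|b(X)|\le C(\mathcal N+\|b\|)/X .
$$

For $X_1$ large, this implies $\|b\|\le C\mathcal N$. The barrier $C\mathcal N/X$ now bounds $E$, and the bounds on $E'$ and $r$ follow. Finally, (22) gives

$$
b'(X)=-\omega\int_X^\infty\exp\Big(-\int_X^s(q-b)\Big)\,r(s)\,ds,\tag{23}
$$

which bounds $b'$. ∎

The next lemma is the source of the critical cost.

**Lemma 7.** *Every solution on $\mathbb R$ with $\hat q=q$ has $e\ge1$.*

*Proof.* Since $\pi q$ goes from negative to positive, $e>0$. Suppose $e<1$. By Lemma 6 and its reflection, $q=X+O(1/|X|)$, so $\pi\asymp|X|^{e-1}$ at infinity. Write $\langle H\rangle=\int H\pi\,dX$ and

$$
W=b''+bb'=qb'+\omega r .
$$

We use three rules for integration by parts:

$$
\langle H'\rangle=-\langle bH\rangle,\qquad \langle qH'\rangle=-e\langle H\rangle,\qquad \langle WH\rangle=-\langle b'H'\rangle .
$$

Lemma 6 shows that all integrals below converge and all boundary terms vanish.

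First, (22) gives

$$
\langle r'b'\rangle=(e-1)\langle b'\rangle-\langle qbb'\rangle=(1-e/2)\langle b^2\rangle .\tag{24}
$$

Also $\langle qb'r\rangle=-e\langle br\rangle-\langle qbr'\rangle=\langle r'^2\rangle-\langle br\rangle$. Taking $H=r$ in the third rule therefore gives

$$
\langle br\rangle=\langle r'^2\rangle+\omega\langle r^2\rangle+(1-e/2)\langle b^2\rangle\ge0 .
$$

Taking $H=b$ gives

$$
\langle b'^2\rangle=\tfrac e2\langle b^2\rangle-\omega\langle br\rangle\le\tfrac e2\langle b^2\rangle .\tag{25}
$$

Next we show that $\beta=\omega+b'$ is positive. By (20), $D\le(1+\omega)X$ at local maxima of $D$, and the reverse holds at local minima. Since $D\to\pm\infty$ as $X\to\pm\infty$, it follows that $D'=\beta+q'\ge0$. Differentiating $W=q\beta-\omega X$ gives

$$
W'=\beta''+b\beta'+b'^2=q'\beta+q\beta'-\omega .\tag{26}
$$

At a nonpositive minimum of $\beta$, the middle expression is nonnegative and the last is at most $-\omega$. Since $\beta\to\omega$ at infinity, $\inf\beta>0$.

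Multiply (26) by $b'/\beta$ and integrate. Let $\Phi=b'-\omega\log(\beta/\omega)$. Then $\Phi'=\beta'b'/\beta$ and $0\le\Phi\le b'^2/\beta$. The last expression in (26), together with (24), gives

$$
\langle W'b'/\beta\rangle=\langle r'b'\rangle+\langle b'^2/\beta\rangle-e\langle\Phi\rangle\ge(1-e/2)\langle b^2\rangle .
$$

On the other hand, with $H=b'^2/\beta$, integration by parts gives

$$
\langle W'b'/\beta\rangle=-\Big\langle\frac{\omega b''^2}{\beta^2}+b(H'+bH)\Big\rangle=-\Big\langle\frac{\omega b''^2}{\beta^2}\Big\rangle+\Big\langle\frac{b'^3}{\beta}\Big\rangle\le\langle b'^2\rangle .
$$

With (25), we obtain $(1-e)\langle b^2\rangle\le0$. So $b=0$. Then (22) gives $r=0$ and $e=1$, a contradiction. ∎

**Lemma 8.** *The only solution of the truncated problem on $[0,\infty)$ with $e=1$ and $D(0)=0$ is the trivial one.*

*Proof.* Let $Q=\frac12b'^2-\omega rb$. For large $X$,

$$
Q'=(q-b)b'^2+\omega qb^2\ge0,\qquad Q(\infty)=0 .
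$$

If $Q$ vanishes at a large $X$, then $b=r=0$ beyond it, and the solution is trivial by uniqueness for the initial value problem. Otherwise $rb>0$ for large $X$. By (23), $r$, $b$ and $-b'$ then have the same strict sign. By (23) and $r'=-bq$, these signs persist as $X$ decreases, as long as $q\ge0$.

If $q>0$ on $(0,\infty)$, we get $D(0)=b(0)+r(0)\ne0$, a contradiction. Otherwise $q$ has a single zero $X_0>0$, because $\pi q$ is increasing. There $r<0$, so $b<0<b'$. The function $p=D-\omega X$ satisfies $p(X_0)<0<p'(X_0)$, and

$$
(\pi p')'=\omega\pi(\hat q-X)\le0\quad\text{on }[0,X_0].
$$

So $p'>0$ on this interval, and $D(0)=p(0)<0$, again a contradiction. ∎

Consider a pair of truncated solutions, one on each half-line, with common parameter $\mathbf p=(e-1,D(0))$. Its *mismatch* is

$$
\mathbf m=\big(q(0+)-q(0-),\ D'(0+)-D'(0-)\big).
$$

**Lemma 9.** *There are an invertible matrix $\mathcal M$ and $\rho_0>0$ such that $\mathbf p\cdot\mathcal M^{-1}\mathbf m>0$ for every such pair with $0<|\mathbf p|\le\rho_0$.*

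*Proof.* The linearization of (22), with parameter $(\epsilon,E(0))$, is

$$
r'=\epsilon-Xb,\qquad b''-Xb'=\omega r,\qquad E=b+r .\tag{27}
$$

We consider solutions with the decay in Lemma 6.

On a half-line they are determined by the parameter. Indeed, if the parameter is zero, then on $[0,\infty)$ we have $Q'=X(b'^2+\omega b^2)$, $Q(0)\ge0$ and $Q(\infty)=0$. So the solution vanishes.

A solution on all of $\mathbb R$ also vanishes. To see this, differentiate the second equation in (27), multiply by $b'$, and integrate:

$$
\int\big(b''^2+\tfrac12b'^2+\tfrac\omega2b^2\big)\,dX=0 .
$$

Thus the mismatch is an injective linear function on the subspace of parameters for which both linear half-line problems are solvable. Extend it to an invertible matrix $\mathcal M$.

Now take nonlinear pairs with $0\ne\mathbf p_j\to0$, and let $\mathcal N_j$ be the sum of the two values of $\mathcal N$. By compactness and Lemma 8, $\mathcal N_j\to0$. In particular, the truncation is inactive for large $j$. By Lemma 6, along a subsequence $(e_j-1,E_j,r_j)/\mathcal N_j$ converges to a nonzero pair of solutions of (27). Its parameter is nonzero, by uniqueness. Hence $\mathbf m_j=\mathcal M\mathbf p_j+o(|\mathbf p_j|)$, which proves the lemma. ∎

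## Appendix E. Proofs of Theorems 2 and 3

Take $L=\lfloor(N+1)/2\rfloor$. We may assume that $|x|\le3\delta$ lies inside $(\theta_-,\theta_+)$.

*Proof of Theorem 2.* By Theorem 1, $\frac12$ lies in the support of $\mu$. Since $|\log R_n|\le C$ near $\frac12$, it follows that $h\log\pi_L\to0$.

After reflection and passage to a subsequence, assume $D_L\ge0$. Case (b) of Lemma 4 is impossible, so case (a) holds on the right. Lemma 5(ii) gives $D_L\le C\sqrt h$. The same argument therefore applies on the left, and $|D_n|\le C\max(|x_n|,\sqrt h)$ for all $n$.

Apply Lemma 5(i) and its reflection, each starting $B\sqrt h$ beyond the center. Together with case (a) on both sides, this gives $|q_n|\le C\max(|x_n|,\sqrt h)$. The scaling limit thus solves (20) and (21) on $\mathbb R$. Lemma 7 gives $\kappa\ge\kappa^*$. In particular $\kappa>c(\frac12)$, so there is no atom at $\frac12$.

For the upper bound, renormalize $\pi$ to have mass one on $I=\{x>\delta/2\}$. Then $J_n$ is bounded on $I$. Case (a) gives $\pi_n\le Ch$ near the left end, so the limit is a probability measure on $I$. Apply Lemma 1 and argue as for Theorem 1(a). Either the limit has a density next to $\theta_+$, and $\kappa<c(\theta_+)$, or it is the atom at $\theta_+$, and $\kappa=c(\theta_+)$. Reflection gives $\kappa\le c(\theta_-)$. ∎

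*Proof of Theorem 3.* We solve the two halves separately and then match them at $L$.

*Step 1: the half problems.* Let $\mathbf p=(\epsilon,d)$ with $|\mathbf p|\le\rho$, and put

$$
\kappa=\kappa^*+\epsilon\,(\kappa^*-c(\tfrac12)),\qquad D_L=d\sqrt{kPh}.
$$

Choose $\rho$ and $\delta'$ so small that $c\ge\kappa+\sigma$ outside $(\theta_-+\delta',\theta_+-\delta')$.

Given $Y\in[-K,K]^{N+1}$, solve the linear equations (7) and (8) at all $m\ne L$. The first is solved recursively from the two ends, and the second is diagonally dominant. Let $\mathcal T(Y,\mathbf p)$ be the right side of (9′) for $n\ge L$, and of its reflection for $n<L$, clipped to $[-K,K]$. This map is continuous. Steps 2 and 3 concern any $Y$ with $Y=\mathcal T(Y,\mathbf p)$, and by reflection we treat only $n\ge L$.

*Step 2: the clipping is inactive.* At a positive maximum of $D$, (10) gives $D\le d_1:=(\max|\Delta|+1)/k$. Hence $Y\le d_1+1$.

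If $z_n>\zeta:=(\eta+d_1+1)(d_1+2)$, then $Y_n\le-1$ and $R_n\le1-\sigma$. Induction from the right in (12) gives $z_n\le\zeta$. Then (7) gives $q_n\le d_2$, with $d_2$ independent of $K$ for large $N$.

At a minimum of $D$ below $-d_2$, we have $(Y_{m-1})_-\le2|D_m|$, so (10) gives $D_m\ge-d_1$. All these bounds are independent of $K$. Fixing $K$ large makes the clipping inactive, so we have a right solution.

*Step 3: case (a) holds.* Consider any sequence of these solutions. Pass to a subsequence on which one case of Lemma 4 holds. Normalize $\pi$ to have mass one on $I$, where $I=\{x>\delta/2\}$ in case (a) and $I=\{x>2\delta\}$ in case (b). No mass escapes to the left end, since $\pi_n\le Ch$ there in case (a), and $\pi$ increases geometrically in case (b).

Apply Lemma 1. On $I\cap(\frac12,\theta_+)$ we have, locally, $\mu\le CJ_+\,d\theta$ and $|J'|\le CJ_+$. If $J\le0$ at one point of this interval, then $J$ is a nonpositive constant and $\mu=0$ on all of it. But that constant equals $\int_{[\theta_+,1)}(\tilde c-\kappa)\,d\mu>0$. So $J>0$ on the interval.

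This excludes case (b), in which $J_n\le C\pi_n\to0$ near the left end. Since $\mu$ has no atoms on the interval, $J_n$ converges locally uniformly there. Thus, for large $N$, case (a) holds, and

$$
q_n>0\qquad\text{whenever }x_n\ge B\sqrt h\text{ and }\theta_n\le\theta_+-\delta' .\tag{28}
$$

By Lemmas 3 and 5, scaling limits exist on both half-lines and obey (21) with fixed constants. Decrease $\rho$ so that $\rho\le\rho_0$.

*Step 4: matching.* Let $\mathbf m_N(Y,\mathbf p)$ be the residuals of (7) and (8) at $m=L$, divided by $\frac\eta2\sqrt{kPh}$ and $\eta P$ respectively. In a scaling limit, $\mathbf m_N$ converges to the mismatch $\mathbf m$. Let $\Pi$ be projection onto the disc $|\mathbf p|\le\rho$. By Brouwer's theorem, the map

$$
(Y,\mathbf p)\mapsto\big(\mathcal T(Y,\mathbf p),\ \Pi(\mathbf p-\mathcal M^{-1}\mathbf m_N(Y,\mathbf p))\big)
$$

has a fixed point, with parameter $\mathbf p_N$.

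At a fixed point, $\mathbf p_N\cdot\mathcal M^{-1}\mathbf m_N\le0$. Lemma 9 shows that every limit of $\mathbf p_N$ is zero. So $\kappa\to\kappa^*$, and $|\mathbf p_N|<\rho$ for large $N$. The fixed point equation then gives $\mathbf m_N=0$. Thus (7) and (8) hold at every site.

*Step 5: the truncation is inactive.* By Lemma 8 the scaling limit is trivial. So $q_n>-\sqrt h$ for $n\ge L$ with $x_n\le B\sqrt h$. The middle range is covered by (28).

For $\theta_n\ge\theta_+-\delta'$, use (14) with $y=\min(y^0(\theta_m),\bar y)$. Here $\bar y$ is so large that $c(\theta_m,y)\ge\kappa+\sigma$ throughout this range. Summation by parts gives

$$
J_n=\sum_{m>n}\pi_m(\bar c_m-\kappa)\ge(\sigma-Ch)\sum_{m>n}\pi_m-\bar y\,\pi_n\lambda_n .
$$

Hence $q_n\ge-\bar yh>-\sqrt h$.

So (9) holds for $n\ge L$, and by reflection for $n<L$. We have a bounded sequence of equilibria with costs converging to $\kappa^*$. Since $c\ne\kappa^*$ at all three zeros of $G$, Theorem 1 shows that its limits have no atoms. ∎

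## Appendix F. Proof of Proposition 1

Subtracting (1) at $(0,n)$ from (1) at $(1,n)$ gives

$$
\begin{aligned}
\Gamma(Y_n)-\Delta(n/N)={}&(N-n)\big[a^+(Y_n)(D_{n+1}-Y_n)-a^+(Y_{n+1})(D_{n+1}-Y_{n+1})\big]\\
&-n\big[a^-(Y_{n-1})(D_n-Y_{n-1})-a^-(Y_n)(D_n-Y_n)\big].
\end{aligned}
$$

Let $y=\max|Y|>0$. By reflection, assume $Y_n=y$. The first bracket is nonpositive if $D_{n+1}\le\eta+y$. The second is nonnegative if $Y_{n-1}\ge0$. If $Y_{n-1}=-t<0$, it equals $t^2+(\eta+D_n)t+\eta y$. Therefore

$$
\max|D|\le\eta+\min(y,2\sqrt{\eta y})\quad\text{implies}\quad\Gamma(y)\le\max|\Delta| .\tag{29}
$$

Equilibria are the fixed points of the continuous map $Y\mapsto\bar D-q$ defined by (7) and (8), with $\kappa=\sum\pi_m\bar c_m$. Replace $f$ by $sf$, for $0\le s\le1$.

If $y=16\eta$, evaluating (8) at the extremes of $D$ gives $\max|D|\le8\eta+O(h)$. Then (29) gives $\Gamma(16\eta)\le16\eta^2$, which is false. So there is no fixed point on the sphere $\max|Y|=16\eta$.

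When $s=0$, we have $\max|D|\le y/2$, so (29) shows that $Y=0$ is the only fixed point in the ball. The map is $O(|Y|^2)$ there, so this fixed point has index one. Homotopy invariance of the degree gives a fixed point in the ball for $s=1$. ∎
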